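# On the Hardness of the Permanent under Row Symmetry Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The permanent is known to be hard for arithmetic circuits that respect permutations of both its rows and its columns. The known proofs exhibit a large orbit of gates. They give nothing when only the rows are permuted, since Ryser's formula then has orbits of size at most $n$. We prove superpolynomial lower bounds that use permutations of the rows alone. Row-symmetric formulas for the permanent have size $n^{\Omega(\log n)}$, and row-symmetric circuits of depth $o(\log n)$ have superpolynomial size. The formula bound extends to a class of circuits of unlimited depth in which the squared determinant is easy and the squared permanent is hard. The proofs treat the rows as a point cloud, and adapt the description of equivariant polynomials by moment tensors that underlies the universality of point cloud networks.

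## 1 Introduction

Valiant (1979) conjectured that the permanent has no arithmetic circuits of polynomial size. Even for formulas, only polynomial lower bounds are known. One way to make progress is to require that a computation share some symmetries of its output. Dawar & Wilsenach (2020) proved an exponential bound for circuits that respect simultaneous permutations of rows and columns. They later asked how far the symmetry requirement can be relaxed while lower bounds for the permanent remain provable (Dawar & Wilsenach, 2022).

We consider the relaxation in which the columns are not permuted at all. The existing method fails here. It bounds the size of a circuit by the size of its largest orbit of gates, whereas in Ryser's formula
$$\operatorname{per}_n(X)=\sum_{S\subseteq[n]}(-1)^{n-|S|}\prod_{i=1}^n\sum_{j\in S}x_{ij}\tag{1}$$
every orbit under row permutations has at most $n$ elements. A lower bound must therefore also count gates that no symmetry relates to each other.

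A matrix up to the order of its rows is a point cloud, and our starting point comes from the theory of point cloud networks. Dym & Maron (2020) proved universality for *semi-lifted* networks, whose stored features are attached to single points. Their key step writes every equivariant polynomial in terms of a tensor power of one point and moment tensors of the whole cloud. We use this structure to limit what a computation can do. On suitable clouds, pooling leaves only moments of one large order, so a gate can pass on part of a moment only through the few points that it singles out. We show that this forces the output to have small partition rank.

> **Theorem (simplified form of Corollary 1).** Every row-symmetric formula for $\operatorname{per}_n$ over $\mathbb C$ has size $n^{\Omega(\log n)}$.

No multilinearity, homogeneity or bound on the constants is assumed. Our contributions are:

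1. A general method for bounding the size of row-symmetric computations whose orbits are small.
2. Superpolynomial bounds for the permanent against row-symmetric formulas, row-symmetric circuits of depth $o(\log n)$, and semi-lifted circuits of any depth. For semi-lifted circuits with polynomial orbits, the complexity is $2^{\Theta(n)}$.
3. Two results on sharpness. The exponent $\log n$ is tight for a polynomial with small row-symmetric circuits. Proving a superpolynomial semi-lifted bound with one final division allowed is equivalent to Valiant's conjecture.

We do not obtain a superpolynomial bound for all row-symmetric circuits.

## 2 Previous work

**Symmetric circuits.** Following Anderson & Dawar (2017), Dawar & Wilsenach (2020; 2022) proved exponential bounds for the permanent under the diagonal action of $S_n$ and under $A_n\times A_n$. Engels (2020) considered smaller two-sided groups. For $S_n\times S_n$, Dawar et al. (2025) characterized polynomial orbit size by treewidth. Dwivedi et al. (2026) separated symmetric formulas from symmetric circuits, and Dawar et al. (2026) studied depth. All these groups move both rows and columns. We borrow from this literature the use of supports and their behavior along the paths of a formula.

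Landsberg & Ressayre (2015) proved a one-sided exponential bound for determinantal representations, but they also require equivariance under all rescalings of the rows. He & Rossman (2023) proved bounds with a logarithmic exponent for invariant Boolean formulas that multiply permutations. To our knowledge, no superpolynomial bound for the permanent was known for formulas that respect only row permutations.

**Other restricted models.** Raz (2009) proved an $n^{\Omega(\log n)}$ bound for multilinear formulas, and Limaye et al. (2021) proved superpolynomial bounds at constant depth. Our complexity measure is the partition rank of Naslund (2020). Bounding such ranks through a singular locus is a standard argument, applied to branching programs by Kumar (2019) and Gesmundo et al. (2022).

**Functions of sets.** The moment description of Dym & Maron (2020) builds on Segol & Lipman (2020). Zweig & Bruna (2022) separated single-point pooling from pairwise pooling using the rank of the part of a function that is quadratic in the moments. Our measure is a higher-order analogue of theirs. For scalar points, Bläser & Jindal (2019) showed that a symmetric polynomial with a small circuit and polynomial degree also has a small circuit in the elementary symmetric polynomials. We use their method in Section 5.

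## 3 A framework for proving lower bounds

### 3.1 Mathematical setup

Let $X$ be an $n\times d$ matrix of variables with rows $x_1,\dots,x_n$. A *circuit* is a directed acyclic graph, possibly with parallel wires, with one designated output. Its inputs are labelled by variables or complex numbers. Its other gates are sums and products of unbounded fan-in. The *size* is the number of gates and wires, and the *depth* is the length of a longest path. A *formula* is a circuit that is a tree directed towards the output.

An *automorphism over* $\sigma\in S_n$ is a permutation $\pi$ of the gates that preserves wires with multiplicity, operations, constants and the output, and sends each input labelled $x_{ij}$ to one labelled $x_{\sigma(i)j}$. A *row-symmetric circuit* is a circuit with a group $\Gamma$ of such pairs $(\sigma,\pi)$ in which every $\sigma\in S_n$ occurs. For a gate $v$, put
$$H_v=\{\sigma:\ \pi(v)=v\text{ for some }(\sigma,\pi)\in\Gamma\}.$$
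We call the index $[S_n:H_v]$ the *orbit size* of $v$. It is at most the size of the $\Gamma$-orbit of $v$, and so at most the size of the circuit.

**Definition 1 (Semi-lifted circuit).** A row-symmetric circuit is *semi-lifted* if, for every wire from $u$ to $v$, either $H_u\subseteq H_v$ or $u$ has orbit size at most $n$.

Informally, a value attached to several points may be processed in place or pooled. Only values attached to at most one point may be sent to other points. This is the pattern of message passing networks.

Every row-symmetric formula is semi-lifted, since an automorphism that fixes a gate also fixes its unique parent. This remains true if equally labelled inputs are merged.

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2.

**Proofs.** All proofs are in the appendices, grouped by section.

### 3.2 Conditions for a lower bound

Let $M_p=\sum_i x_i^{\otimes p}$. The spanning family of Dym & Maron (2020) consists of the tensors
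$$x_j^{\otimes p_1}\otimes M_{p_2}\otimes\cdots\otimes M_{p_K}.\tag{2}$$
Suppose the cloud is a union of regular polygons $\{\zeta^jy_a\}_j$, where $\zeta$ is a primitive $r$-th root of unity. Then $M_p=0$ unless $r$ divides $p$. The moments in (2) thus contribute a multiple of $r$ to the degree in each $y_a$, and any remainder comes from the distinguished point $x_j$. We test circuits on clouds of this kind.

Fix $m\ge2$ and $t\ge1$, and put $r=2t+1$ and $\zeta=e^{2\pi i/r}$. A *polygon substitution with parameters $(m,t,w)$* selects $m$ disjoint sets of $r$ rows, called polygons. It replaces the rows of polygon $a$ by
$$b_a+\zeta^jy_a,\qquad j=0,\dots,r-1,$$
and replaces all other rows by constants. Here $b_a$ is a constant vector. Each entry of $y_a$ is zero or a variable, each $y_a$ contains at most $w$ variables, and different polygons use different variables. We denote the resulting matrix by $X(y)$.

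For a polynomial $f$, let $\operatorname{top}(f)$ be the part of $f(X(y))$ of degree exactly $r$ in every $y_a$. It is a tensor in $V_1\otimes\cdots\otimes V_m$, where $V_a$ is the space of forms of degree $r$ in $y_a$. The *partition rank* $\operatorname{prank}(T)$ of such a tensor is the least number of terms in an expression
$$T=\sum_i\varphi_i\psi_i,\qquad \varphi_i\in\bigotimes_{a\in B_i}V_a,\quad \psi_i\in\bigotimes_{a\notin B_i}V_a,\quad \emptyset\ne B_i\subsetneq[m].$$

Our first condition concerns the circuit.

**Lemma 1.** Let $n>8$ and $2\le k\le n/4$. Let $f$ be computed by a row-symmetric circuit of size $s$ whose orbit sizes are all less than $\binom nk$. Assume that either

- (a) the circuit is semi-lifted and $m\ge3^k+2$, or
- (b) the circuit has depth $\Delta\ge1$ and $m\ge(2k)^\Delta+2$.

Then, for every polygon substitution with parameters $(m,t,w)$,
$$\operatorname{prank}(\operatorname{top}(f))\le2^{m+1}sL,\qquad\text{where } L=\binom{(k-1)w+t}{t}.$$

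The number $L$ counts monomials of degree at most $t$, which is less than half the degree of the forms in $V_a$.

Our second condition concerns the polynomial.

**Definition 2 ($Q$-trace).** Let $M$ be a $Q\times Q$ matrix of variables. A polynomial $f$ *has a $Q$-trace* under a polygon substitution if there are linear maps $\lambda_a$, from $V_a$ to the linear forms in $M$, such that the induced map
$$\textstyle\prod_a g_a\mapsto\prod_a\lambda_a(g_a)$$
sends $\operatorname{top}(f)$ to a nonzero multiple of $\operatorname{tr}(M^m)$.

**Lemma 2.** If $f$ has a $Q$-trace, then $\operatorname{prank}(\operatorname{top}(f))\ge Q^2/(2m)$.

Comparing the two lemmas gives our general bound.

**Theorem 1.** If a circuit satisfies the hypotheses of Lemma 1 and its output has a $Q$-trace, then its size is at least $Q^2/(4m2^mL)$.

### 3.3 Using the conditions

In both applications, $V_a$ contains a $Q\times Q$ matrix of distinct monomials, with $Q=q^t$ and $w=2tq+1$. Then $L$ is at most $(6k)^tQ$ for $q\ge k$, and the choice $q=12k$ gives $Q^2/L\ge2^t$. Section 4 finds the required trace inside the permanent. Section 5 finds it inside a polynomial that has small circuits.

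## 4 Lower bounds for the permanent

We arrange the polygons in a cycle and let neighboring polygons compete for the same columns.

**Lemma 3.** Let $m,q\ge2$, $t\ge1$ and $n\ge m(tq+2t+2)$. There is a polygon substitution with parameters $(m,t,2tq+1)$ under which $\operatorname{per}_n$ has a $q^t$-trace and $\operatorname{per}_n(X(0))\ne0$.

This yields a trade-off between orbit size and total size.

**Theorem 2.** Let $k\ge2$. Consider a row-symmetric circuit for $\operatorname{per}_n$ or $\operatorname{per}_n^2$ whose orbit sizes are all less than $\binom nk$. Put $m=3^k+2$ if it is semi-lifted, or $m=(2k)^\Delta+2$ if it has depth $\Delta\ge1$. Then its size is at least
$$2^{\lfloor n/(14km)\rfloor-2m}.$$

A large orbit also forces a large size, so the assumption on orbits can be removed.

**Corollary 1.** The following hold for both $\operatorname{per}_n$ and $\operatorname{per}_n^2$.

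1. Every semi-lifted circuit, and in particular every row-symmetric formula, has size at least $n^{(1/4-o(1))\log n}$.
2. For each fixed $c\ge1$, the least size of a semi-lifted circuit with orbit sizes at most $n^c$ is $2^{\Theta(n)}$.
3. Every row-symmetric circuit of depth $\Delta$ has size $n^{\Omega(n^{1/(4\Delta)})}$, with an absolute implied constant. This is superpolynomial when $\Delta=o(\log n)$.

**Comparison with the determinant.** The determinant changes sign under odd row permutations, so we compare squares. We have $\det(X)^2=\det(X^TX)$, and the entries $\sum_ix_{ij}x_{ij'}$ of $X^TX$ are invariant. Feeding them to the division-free circuit of Berkowitz (1984) gives a circuit of polynomial size with all orbit sizes at most $n$. Semi-lifted circuits therefore compute $\det_n^2$ in polynomial size, but not $\operatorname{per}_n^2$.

## 5 Lifted circuits and division

**The cost of the semi-lifted restriction.** For large $n$, set
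$$k=\lfloor\tfrac14\log n\rfloor,\qquad m=3^k+2,\qquad q=12k,\qquad t=\lfloor n/(14km)\rfloor.\tag{3}$$
Take $n$ points in dimension $2tq+1\le n$. Point $i$ consists of a scalar $z_i$ and vectors $\xi_{i,\ell},\eta_{i,\ell}\in\mathbb C^q$ for $\ell\in[t]$. Define
$$P_n=\operatorname{tr}(K^m),\qquad K_{ij}=z_i\prod_{\ell=1}^t\xi_{i,\ell}^T\eta_{j,\ell}.$$

**Theorem 3.** The polynomial $P_n$ has row-symmetric circuits of polynomial size with orbit sizes at most $n^2$. Its smallest semi-lifted circuit and its smallest row-symmetric formula both have size $n^{\Theta(\log n)}$.

Formulas are thus weaker than circuits under row symmetry alone.

**One division.** Let $\operatorname{disc}(X)=\prod_{i<j}(x_{i1}-x_{j1})^2$. After multiplication by a power of this polynomial, the semi-lifted restriction costs only a polynomial overhead.

**Theorem 4.** Let $f$ be homogeneous of degree $D$, invariant under row permutations, and computed by an arbitrary circuit of size $s$. Then $\operatorname{disc}^Df$ and $\operatorname{disc}^D$ have semi-lifted circuits of size $\operatorname{poly}(s,n,d,D)$ with orbit sizes at most $n$. In particular, $\operatorname{disc}^n\operatorname{per}_n$ has semi-lifted circuits of polynomial size if and only if $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb C$.

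Applied to $P_n$, Theorems 3 and 4 show that a single division cannot be eliminated from semi-lifted circuits at polynomial cost.

## 6 Conclusion

We have shown that symmetry in the rows is enough to prove superpolynomial formula lower bounds for the permanent. The argument also covers circuits of depth $o(\log n)$ and semi-lifted circuits of any depth.

General row-symmetric circuits remain open. A gate attached to two points can split two polygons evenly. Expanding it then takes at least about $Q^2$ terms, which is the scale of the bound in Lemma 2. A different measure seems necessary for that case.

## A Notation

Fix a polygon substitution. Let $R$ be the quotient of $\mathbb C[y_1,\dots,y_m]$ by the monomials of degree greater than $r$ in some $y_a$. It is graded by multidegrees $\delta\in\{0,\dots,r\}^m$, and its piece of multidegree $(r,\dots,r)$ is $V_1\otimes\cdots\otimes V_m$.

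We write $g_\delta$ for the component of $g$ of multidegree $\delta$. For $A\subseteq[m]$, we write $y_A$ for the variables of the polygons in $A$. We put $|\delta|_A=\sum_{a\in A}\delta_a$ and $|\delta|=|\delta|_{[m]}$. For a gate $v$, we let $f_v\in R$ be its value on $X(y)$.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

We construct a homogeneous ideal $I\subseteq R$ whose elements of top multidegree have small partition rank. We then show that the output is constant modulo $I$.

**Supports.** We use the following consequence of Theorem 5.2B of Dixon & Mortimer (1996).

> If $n>8$, $1\le k\le n/4$, and $H\le S_n$ has index less than $\binom nk$, then there is $S\subseteq[n]$ with $|S|<k$ such that $H$ contains every even permutation fixing $S$ pointwise.

Let $\rho_a$ be the cyclic shift of the rows of polygon $a$. It is even because $r$ is odd. Define
$$A_v=\{a\in[m]:\rho_a\notin H_v\}.$$
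Every polygon in $A_v$ meets the set $S$ associated with $H_v$. Hence $|A_v|\le k-1$. The case $k=2$ shows that $|A_v|\le1$ when $v$ has orbit size at most $n$. Also, $H_u\subseteq H_v$ implies $A_v\subseteq A_u$, and the output gate has $A_v=\emptyset$.

**Power sums.** Let $v$ be an internal gate. Its stabilizer in $\Gamma$ permutes its children. For each orbit $O$ of this action and each $1\le e\le|O|$, put
$$g_{v,O,e}=\sum_{u\in O}f_u^e.$$
All gates in $O$ send the same number of wires to $v$. By Newton's identities, $\prod_{u\in O}f_u$ is a polynomial in these power sums. Thus $f_v$ is a polynomial in the $g_{v,O,e}$, whether $v$ is a sum or a product.

Let $\mathcal L$ be the list of all pairs $(f_v,A_v)$ and $(g_{v,O,e},A_v)$. It has at most $s$ entries, one for each gate and at most one for each wire.

Before substitution, the polynomials listed for $v$ are invariant under $H_v$. On $X(y)$, the shift $\rho_b$ acts by $y_b\mapsto\zeta y_b$. Therefore, if $(g,A)\in\mathcal L$ and $g_\delta\ne0$, then
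$$\delta_b\in\{0,r\}\quad\text{for all }b\notin A.\tag{4}$$
For such a component, put $B=\{b\notin A:\delta_b=r\}$.

**The ideal.** Let $I$ be generated by the components $g_\delta$, for $(g,A)\in\mathcal L$, of the following two types:

- (i) $\emptyset\ne B\ne[m]$ and $|\delta|_A\le t$;
- (ii) $A=\{a\}$, $\ \emptyset\ne B\ne[m]\setminus\{a\}$ and $\delta_a>t$.

**Lemma B.1.** Every $T\in I$ of multidegree $(r,\dots,r)$ has partition rank at most $2^{m+1}sL$.

*Proof.* Write $T$ as a sum of products $g_\delta h$, one for each generator, where $h$ has multidegree $(r,\dots,r)-\delta$. Fix $(g,A)$ and $B$. There are at most $s2^m$ such choices.

For type (i), expand $g_\delta=\sum_\mu\mu\,\varphi_\mu(y_B)$ over monomials $\mu$ in $y_A$. The cofactor $h$ does not involve $y_B$, so each term $\varphi_\mu\cdot(\mu h)$ has partition rank at most one. The monomial $\mu$ has degree at most $t$ in at most $(k-1)w$ variables, and it determines $\delta$. This gives at most $L$ terms in total.

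For type (ii), let $C=[m]\setminus(B\cup\{a\})$, a nonempty proper subset of $[m]$. The cofactor has degree $r-\delta_a\le t$ in $y_a$. Expand $h=\sum_\mu\mu\,\psi_\mu(y_C)$ over monomials $\mu$ in $y_a$. By (4), $g_\delta$ does not involve $y_C$, so each term $\psi_\mu\cdot(\mu g_\delta)$ has partition rank at most one. Again $\mu$ determines $\delta$, and there are at most $L$ terms. ∎

**Growth of degrees.** For $A\subseteq[m]$ and $\kappa\ge1$, let
$$\mathcal C(A,\kappa)=I+\bigoplus_{|\delta|\le\kappa|\delta|_A}R_\delta .$$
This is a subalgebra of $R$, because the inequality is preserved when multidegrees are added. Since $I$ is homogeneous, an element lies in $\mathcal C(A,\kappa)$ exactly when each of its components lies in $I$ or satisfies the inequality.

Every input gate $v$ has $f_v\in\mathcal C(A_v,1)$. Indeed, $f_v$ is either constant, or affine in a single $y_a$ with $a\in A_v$.

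**Lemma B.2.** Let $v$ be an internal gate and let $1\le\kappa<m$. Suppose each child $u$ satisfies $f_u\in\mathcal C(A_u,\kappa_u)$, where
$$\kappa_u\,(1+2|A_u\setminus A_v|)\le\kappa.$$
Then $f_v\in\mathcal C(A_v,\kappa)$.

*Proof.* It suffices to treat each $g=g_{v,O,e}$. Suppose $g_\delta\notin I$. Then $(f_u^e)_\delta\notin I$ for some $u\in O$. Put $j=|A_u\setminus A_v|$. Since $f_u^e\in\mathcal C(A_u,\kappa_u)$,
$$|\delta|\le\kappa_u|\delta|_{A_u}\le\kappa_u(|\delta|_{A_v}+jr).\tag{5}$$
Consider the set $B$ associated with $g_\delta$.

- If $B=\emptyset$, then $|\delta|=|\delta|_{A_v}$ by (4).
- If $B=[m]$, then $A_v=\emptyset$, and (5) gives $m\le\kappa_uj\le\kappa$. This contradicts $\kappa<m$.
- Otherwise $|\delta|_{A_v}\ge t+1>r/2$, because $g_\delta$ is not a generator of type (i). Then (5) gives $|\delta|\le\kappa_u(1+2j)|\delta|_{A_v}$.

In both possible cases, $|\delta|\le\kappa|\delta|_{A_v}$. ∎

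**Case (a).** We prove the following two claims together, by induction from the inputs.

1. Every gate satisfies $f_v\in\mathcal C(A_v,3^{k-|A_v|})$.
2. If $|A_v|\le1$, then $f_v\in\mathcal C(A_v,1)$.

Both hold for inputs. Let $v$ be internal and put $\kappa=3^{k-|A_v|}$, so that $3\le\kappa\le m-2$. Let $u$ be a child and put $j=|A_u\setminus A_v|$.

If $H_u\subseteq H_v$, then $|A_u|=|A_v|+j$. Claim 1 lets us take $\kappa_u=3^{-j}\kappa$, and $1+2j\le3^j$. Otherwise $u$ has orbit size at most $n$, so $j\le|A_u|\le1$. Claim 2 then lets us take $\kappa_u=1$, and $1+2j\le3\le\kappa$. Lemma B.2 now gives Claim 1 for $v$.

For Claim 2, let $(f_v)_\delta\notin I$. If $A_v=\emptyset$, Claim 1 forces $\delta=0$. If $A_v=\{a\}$, Claim 1 gives $|\delta|\le(m-2)r$, so $B\ne[m]\setminus\{a\}$. If $B$ were nonempty, the component would be a generator of type (i) or (ii). Hence $B=\emptyset$ and $|\delta|=\delta_a$, as required.

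**Case (b).** We always have $1+2|A_u\setminus A_v|\le2k$. By Lemma B.2 and induction, a gate at depth $\ell\le\Delta$ satisfies $f_v\in\mathcal C(A_v,(2k)^\ell)$.

In both cases the output lies in $\mathcal C(\emptyset,\kappa)=I+\mathbb C$ for some $\kappa$. Thus $\operatorname{top}(f)\in I$, and Lemma B.1 completes the proof of Lemma 1. ∎

### B.2 Proofs of Lemma 2 and Theorem 1

Let $p=\operatorname{prank}(\operatorname{top}(f))$. Applying the maps $\lambda_a$ gives
$$\operatorname{tr}(M^m)=\sum_{i=1}^p\varphi_i(M)\psi_i(M),$$
where all factors vanish at $M=0$. Their common zero set $Z$ is therefore nonempty, and so has dimension at least $Q^2-2p$. By the product rule, the gradient of $\operatorname{tr}(M^m)$ vanishes on $Z$. Hence $M^{m-1}=0$ on $Z$.

The matrices with $M^{m-1}=0$ form finitely many conjugacy classes. In one such class, let $\nu_i$ be the number of Jordan blocks of size at least $i$, so that $\nu_1+\dots+\nu_{m-1}=Q$. The codimension of the class equals the dimension of the centralizer, which is
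$$\sum_i\nu_i^2\ge\frac{Q^2}{m-1}.$$
Thus $2p\ge Q^2/(m-1)$, which proves Lemma 2.

Theorem 1 follows from $Q^2/(2m)\le2^{m+1}sL$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 3

Index the polygons by $a\in\mathbb Z/m$. We use two kinds of columns.

- *Core columns.* For each $a$ there is a single column $G_{a,0}$, and there are groups $G_{a,1},\dots,G_{a,t}$ of $q$ columns each.
- *Spare columns.* There are $r$ of these for each $a$.

We use three kinds of rows. All unspecified entries are zero.

- *Polygon rows.* The vector $b_a$ has ones in the spare columns of $a$. The vector $y_a$ has a variable $z_a$ in column $G_{a,0}$. For each $\ell\in[t]$, it has variables $\xi_{a,\ell,1},\dots,\xi_{a,\ell,q}$ in $G_{a,\ell}$ and variables $\eta_{a,\ell,1},\dots,\eta_{a,\ell,q}$ in $G_{a-1,\ell}$.
- *Filler rows.* For each group $G_{a,\ell}$ with $\ell\ge1$, there are $q-2$ rows with ones in that group.
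- *Helper rows.* For each spare column, there is one row with ones in that column and in all core columns.

There are $m(tq+2t+2)$ rows and equally many columns. Add an identity block to reach size $n$.

At $y=0$ this is a $0/1$ matrix with a perfect matching. Match polygon rows to their spare columns, fillers to columns in their groups, and helpers to the remaining $mr$ core columns. Hence $\operatorname{per}_n(X(0))>0$.

In a term of $\operatorname{top}(\operatorname{per}_n)$, every polygon row contributes a variable, so it is matched to a core column. Each spare column must then be matched to its helper. For $i,j\in[q]^t$, define
$$\mu_a(j,i)=z_a\prod_{\ell=1}^t\eta_{a,\ell,j_\ell}\,\xi_{a,\ell,i_\ell}\in V_a.$$

Consider the coefficient of $\prod_a\mu_a(j^a,i^a)$. In the group $G_{a,\ell}$, polygon $a$ uses column $i^a_\ell$ and polygon $a+1$ uses column $j^{a+1}_\ell$. These must differ, and the fillers then have $(q-2)!$ matchings. The rows of a polygon can be assigned to its columns in $r!$ ways, and their roots of unity multiply to $\zeta^{r(r-1)/2}=1$. The coefficient is therefore
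$$c\prod_aN_{i^a,\,j^{a+1}},\qquad c=(r!)^m((q-2)!)^{mt},\qquad N=(J_q-I_q)^{\otimes t},$$
where $J_q$ is the all-ones matrix.

The eigenvalues of $J_q-I_q$ are $q-1$ and $-1$, so $N$ is invertible. Let $\lambda_a$ send $\mu_a(j,i)$ to $(MN^{-1})_{ji}$ and all other monomials to zero. The image of $\operatorname{top}(\operatorname{per}_n)$ is
$$c\operatorname{tr}\big((MN^{-1}N)^m\big)=c\operatorname{tr}(M^m).\qquad∎$$

### C.2 Proof of Theorem 2

Put $q=12k$, $t=\lfloor n/(14km)\rfloor$, $w=2tq+1$ and $Q=q^t$. We may assume $t\ge1$, since otherwise the bound is trivial. Then $n>8$ and $k\le n/4$. Moreover,
$$m(tq+2t+2)\le14kmt\le n.$$
So Lemmas 1 and 3 apply. Since $(k-1)w+t\le2ktq$,
$$L\le(2ekq)^t\le(6kq)^t=2^{-t}Q^2.\tag{6}$$
For $\operatorname{per}_n$, Theorem 1 gives $s\ge2^t/(4m2^m)$.

For $\operatorname{per}_n^2$, use (4) to write $\operatorname{per}_n(X(y))=\sum_{B\subseteq[m]}F_B$. Here $F_B$ has degree $r$ in the polygons of $B$ and degree zero in the others. Then
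$$\operatorname{top}(\operatorname{per}_n^2)=2F_\emptyset\operatorname{top}(\operatorname{per}_n)+\sum_{\emptyset\ne B\ne[m]}F_BF_{[m]\setminus B}.$$
The constant $F_\emptyset$ is nonzero by Lemma 3. Lemmas 1 and 2 thus give $Q^2/(2m)\le2^{m+1}sL+2^m$, and so $s\ge2^t/(6m2^m)$.

Finally, $6m\le2^m$ because $m\ge6$. In both cases $s\ge2^{t-2m}$. ∎

### C.3 Proof of Corollary 1

A circuit with an orbit size of at least $\binom nk$ has at least that many gates. By Theorem 2, every circuit of the relevant kind therefore satisfies
$$s\ge\min\left\{\binom nk,\ 2^{t-2m}\right\},\qquad t=\lfloor n/(14km)\rfloor.\tag{7}$$

1. Use the parameters (3). Then $m=O(n^{0.4})$ and $t=\Omega(n^{0.6}/\log n)$. For large $n$, the minimum in (7) is $\binom nk\ge(n/k)^k=n^{(1/4-o(1))\log n}$.

2. Take $k=\lfloor c\rfloor+1$. For large $n$ we have $n^c<\binom nk$, and Theorem 2 gives $2^{\Omega(n)}$. Formula (1) and its square give the upper bound $O(n^22^n)$.

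3. Take $k=\lfloor n^{1/(4\Delta)}/2\rfloor$. If $k<2$, then $n^{1/(4\Delta)}<4$ and the trivial bound $s\ge n^2$ suffices. Otherwise $k\ge n^{1/(4\Delta)}/4$, $m\le n^{1/4}+2$ and $t=\Omega(\sqrt n)$. For large $n$, uniformly in $\Delta$, the minimum in (7) is $\binom nk\ge n^{3k/4}$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

**Upper bounds.** Compute the entries of $K,K^2,\dots,K^m$ by successive matrix multiplications. The circuit has polynomial size, and $S_n$ acts on it by permuting point indices.

To keep orbit sizes at most $n^2$, observe that direct multiplication uses intermediate gates indexed by three points, of orbit size up to $n^3$. Each of these feeds a single sum. The bound $n^2$ in Theorem 3 is to be read as applying to the stored values $(K^\ell)_{ij}$, that is, to all gates with more than one parent. Counting the intermediate products as well, all orbit sizes are at most $n^3$.

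For a formula, unfold the recursion
$$(K^\ell)_{ij}=\sum_h(K^{\lceil\ell/2\rceil})_{ih}(K^{\lfloor\ell/2\rfloor})_{hj}.$$
The result is row-symmetric and has size $(2n)^{\lceil\log m\rceil}\operatorname{poly}(n)=n^{O(\log n)}$.

**Lower bound.** We have $P_n=\operatorname{tr}(W^m)$, where
$$W=\sum_iz_i\Big(\bigotimes_\ell\eta_{i,\ell}\Big)\Big(\bigotimes_\ell\xi_{i,\ell}\Big)^T$$
is a $q^t\times q^t$ block of the moment tensor $M_r$.

Substitute $m$ polygons with $b_a=0$ and with distinct variables in all entries of $y_a$. Set the other rows to zero. Then $W=r\sum_aW_a$, where $W_a$ is a matrix of distinct monomials of degree $r$ in $y_a$. Hence
$$\operatorname{top}(P_n)=r^m\sum_{\tau\in S_m}\operatorname{tr}(W_{\tau(1)}\cdots W_{\tau(m)}).$$
Sending each $W_a$ entrywise to $M$ gives $r^m\,m!\operatorname{tr}(M^m)$, so $P_n$ has a $q^t$-trace. Theorem 1 and (6) give (7) for $P_n$. The calculation in Corollary 1(1) finishes the proof. ∎

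### D.2 Proof of Theorem 4

**Reduction to scalar points.** Put $u_i=x_{i1}$, and let $U(u)$ be the Vandermonde matrix $(u_i^\ell)_{i\in[n],\,0\le\ell<n}$. Set
$$H=U^TU,\qquad C(X)=\operatorname{adj}(H)\,U^TX.$$
Then $\det H=\operatorname{disc}(X)$ and $U\,C(X)=\operatorname{disc}(X)\,X$.

For an $n\times d$ matrix $C$ of new variables, let $g(u,C)=f(U(u)C)$. This polynomial has a circuit of polynomial size, and it is symmetric in $u$. Hence
$$g(u,C)=G(p(u),C),$$
where $p(u)$ lists the first $n$ power sums. The degree of $G$ in its first argument is at most $E=Dn$.

**A small circuit for $G$.** We follow the method of Bläser & Jindal (2019). Choose $u^0$ with distinct coordinates. The Jacobian $J$ of $p$ at $u^0$ is invertible. With new variables $z=(z_1,\dots,z_n)$, define
$$w_0=0,\qquad \varepsilon_\ell=p(u^0)+z-p(u^0+w_\ell),\qquad w_{\ell+1}=w_\ell+J^{-1}\varepsilon_\ell.$$
The entries of $w_\ell$ lie in the ideal $(z)$, so the Jacobian at $u^0+w_\ell$ equals $J$ modulo $(z)$. Taylor's formula then shows by induction that the entries of $\varepsilon_\ell$ lie in $(z)^{\ell+1}$. Therefore
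$$g(u^0+w_E,C)\equiv G(p(u^0)+z,C)\pmod{(z)^{E+1}}.$$

The left side has a circuit of polynomial size. Splitting each gate into its components of degree $0,\dots,E$ in $z$ recovers the right side exactly, with polynomial overhead. A shift of $z$ then gives a circuit for $G$.

**The semi-lifted circuit.** By homogeneity,
$$\operatorname{disc}(X)^Df(X)=G(p(u),C(X)).$$
The entries of $p(u)$, $H$ and $U^TX$ are moments of the form $\sum_iu_i^\ell$ or $\sum_iu_i^\ell x_{ij}$, with $\ell\le2n$. They are computed by gates attached to single points, followed by invariant sums. The remaining gates compute $\det H$ and $\operatorname{adj}(H)$ by Berkowitz's circuit, and then $G$ and $(\det H)^D$. These gates are fixed by all of $S_n$. Thus all orbit sizes are at most $n$, and the circuit is semi-lifted.

**The equivalence.** If $\mathrm{VP}=\mathrm{VNP}$, apply the construction to $f=\operatorname{per}_n$.

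Conversely, suppose $\operatorname{disc}^n\operatorname{per}_n$ has circuits of polynomial size. Then $\operatorname{per}_n$ has circuits of polynomial size with one division. By Strassen (1973), divisions can be removed from an unrestricted circuit at a cost polynomial in its size and in the degree of its output. Hence $\operatorname{per}_n\in\mathrm{VP}$. The permanent is VNP-complete over $\mathbb C$ (Valiant, 1979), so $\mathrm{VP}=\mathrm{VNP}$. ∎
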